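\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\naf}{\mathit{not}\;}
\newcommand{\head}{\mathit{head}}
\newcommand{\body}{\mathit{body}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\nega}{\mathit{neg}}
\newcommand{\qed}{\hfill$\Box$}

\title{Answer Sets and Well-Supported Models of Basic Programs with
Arbitrary Abstract Constraint Atoms:\\ A Short Proof of Their Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of a theorem of Son,
Pontelli, and Tu on basic logic programs with arbitrary abstract constraint
atoms (c-atoms), i.e., programs in which each rule head is an ordinary atom or
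false. The theorem says that the answer sets by reduct are the weakly
well-supported models, and that the answer sets by complement are the strongly
well-supported models. As in the original, levels and iteration steps are
counted by integers. Programs and domains of c-atoms may be infinite, and
c-atoms need not be monotone or convex.

The proof rests on one equivalence: a c-atom has level at most $n$ exactly when
the atoms of level at most $n$ conditionally satisfy it. Given this, each
direction of the theorem is one chain of inclusions, and the same chains serve
for both treatments of negation. The argument also characterizes the least
fixpoint of the consequence operator, provided that levels are allowed to be
successor ordinals.
\end{abstract}

\section{Introduction and Motivation}

An answer set of a normal logic program can be recognized in two ways. One can
rebuild it from the empty set using the rules of the reduct \citep{GL88}, or
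one can rank its atoms so that each is supported by atoms of lower rank. The
agreement of the two tests is a theorem of \citet{Fages94}.

Abstract constraint atoms, or \emph{c-atoms} \citep{MR04,MT04}, give a common
form to weight constraints, cardinality constraints, and aggregates.
\citet{SPT07} extended both tests to programs with arbitrary c-atoms, each in
two versions that treat negation-as-failure differently. Their main result is
that, for basic programs, the tests still agree.

The two extended tests look different. The first iterates an operator based on
\emph{conditional satisfaction}. The second assigns a number to each c-atom, as
a minimum over certain of its solutions of a maximum over atoms. The original
proof compares these numbers with the iterates of the operator. It unpacks the
minimum and the maximum once for each direction, and one of these analyses
takes place inside an induction that depends on an earlier induction. This
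suggests a question: \emph{can well-supportedness be expressed through the
operator alone, before any iteration is considered?}

It can, if a level mapping is viewed as the sequence of its \emph{sublevel
sets} $M_n=\{a\in M\mid \ell(a)\le n\}$. Writing $T$ for the operator,
well-supportedness then asks for $M_{n+1}\subseteq T(M_n)$, whereas the
iterates satisfy $I_{n+1}=T(I_n)$. All that remains is to compare an inclusion
with an equation. The paper contributes:
\begin{itemize}
\item A complete proof of the theorem for all basic programs, which relies on
no earlier result and whose only induction has a one-line step;
\item Short derivations of two further results of \citet{SPT07} on basic
programs, which their argument cites and which here become corollaries; and
\item A version of the theorem for least fixpoints and successor ordinal
levels, by the same proof. This version can differ from the original one when
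c-atoms have infinite domains.
\end{itemize}

Section~\ref{prel} collects the definitions. Section~\ref{main} states the
theorem, the equivalence behind its proof, and the corollaries.
Section~\ref{inf} treats ordinal levels. Section~\ref{discuss} credits the
ideas that we borrow and compares the proofs, and Section~\ref{conc} concludes.
Appendix~A contains all proofs in full.

\section{Preliminaries---Programs with C-Atoms and Their Semantics}
\label{prel}

The definitions in this section are those of \citet{SPT07}; only the word
``witness'' is added.

\subsection{Syntax and Models}

Fix a countable set $\mathcal{A}$ of atoms. A \emph{c-atom} is a pair
$A=(A_d,A_c)$ with \emph{domain} $A_d\subseteq\mathcal{A}$ and set of
\emph{solutions} $A_c\subseteq 2^{A_d}$. Its \emph{complement} is
$\bar A=(A_d,2^{A_d}\setminus A_c)$. It is \emph{monotone} if $A_c$ is closed
under supersets within $A_d$. We identify an atom $b$ with
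$(\{b\},\{\{b\}\})$ and write $\bot$ for $(\mathcal{A},\emptyset)$.
A \emph{basic program} is a possibly infinite set of rules $r$ of the form
\[
\head(r)\leftarrow A_1,\dots,A_k,\ \naf A_{k+1},\dots,\ \naf A_m,
\]
where $\head(r)$ is an atom or $\bot$ and the $A_i$ are c-atoms. The right-hand
side is $\body(r)$, and we put $\pos(r)=\{A_1,\dots,A_k\}$ and
$\nega(r)=\{A_{k+1},\dots,A_m\}$. The expressions $\naf A_i$ are
\emph{naf-atoms}. A program is \emph{positive} if it has no naf-atoms, and
\emph{naf-monotone} if all c-atoms in its naf-atoms are monotone.

For a set of atoms $M$, we write $M\models A$ if $M\cap A_d\in A_c$, and
$M\models\naf A$ otherwise. Thus $M\models\naf A$ iff $M\models\bar A$. A body
is true in $M$ if $M$ satisfies all its members. The set $M$ is a \emph{model}
of a program if it satisfies the head of each rule whose body is true in $M$.

\subsection{Answer Sets}

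A set $S$ \emph{conditionally satisfies} $A$ w.r.t.\ $M$, written
$S\models_M A$, if $S\models A$ and $A_c$ contains every $J$ with
$S\cap A_d\subseteq J\subseteq M\cap A_d$. For a positive basic program $Q$,
put
\[
T_Q(S,M)=\{b\in\mathcal{A}\mid \text{some $r\in Q$ has head $b$ and
$S\models_M A$ for all $A\in\pos(r)$}\}.
\]
The \emph{iterates} for $Q$ and $M$ are $I_0=\emptyset$ and
$I_{n+1}=T_Q(I_n,M)$.

A basic program $P$ yields two positive programs. The \emph{reduct} $P^M$
consists of the rules $\head(r)\leftarrow\pos(r)$ for those $r\in P$ such that
$M$ satisfies no member of $\nega(r)$. The \emph{complement} $\mathcal{C}(P)$
results from writing $\bar A$ for each $\naf A$ in $P$.

\begin{definition}[Answer Sets]\label{def-as}
A model $M$ of a positive basic program $Q$ is an \emph{answer set} of $Q$ if
$M=\bigcup_{n\ge0}I_n$. For a basic program $P$, a set $M$ is an \emph{answer
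set by reduct} if it is an answer set of $P^M$, and an \emph{answer set by
complement} if it is an answer set of $\mathcal{C}(P)$.
\end{definition}

\subsection{Well-Supported Models}

A \emph{level mapping} on $M$ is a function $\ell$ from $M$ to the positive
integers. It gives levels to subsets of $M$ and to c-atoms by
\[
H(X)=\max\{\ell(a)\mid a\in X\},\qquad
L(A,M)=\min\{H(X)\mid X\in A_c,\ X\subseteq M,\ X\models_M A\},
\]
where $\max\emptyset=0$ and $\min\emptyset$ is undefined.\footnote{A set $X$ on
which $\ell$ is unbounded contributes nothing to the minimum. The original
proof reads the definition in the same way: it infers that $L(A,M)$ is defined
from a single $X$ of bounded level.} Any inequality involving $L(A,M)$ is
understood to assert that $L(A,M)$ is defined.

\begin{definition}[Well-Supported Models]
Let $P$ be a basic program. A level mapping $\ell$ on $M$ is a \emph{weak
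witness} for $P$ if each $b\in M$ is the head of a rule $r\in P$ such that
$\body(r)$ is true in $M$ and $L(A,M)<\ell(b)$ for all $A\in\pos(r)$. It is a
\emph{strong witness} if $r$ can be chosen so that, in addition,
$L(\bar A,M)<\ell(b)$ for all $A\in\nega(r)$. A model of $P$ is \emph{weakly}
(resp.\ \emph{strongly}) \emph{well-supported} if it has a weak (resp.\ strong)
witness.
\end{definition}
For a positive program the two notions are the same, and we just say
\emph{witness}.

\section{Equivalence for Basic Programs: A Sublevel Set Based Approach}
\label{main}

\subsection{The Equivalence Theorem}

Given a level mapping $\ell$ on $M$, define its \emph{sublevel sets} by
\[
M_n=\{a\in M\mid\ell(a)\le n\}\qquad(n\ge0).
\]
They increase from $M_0=\emptyset$, and their union is $M$. The following
proposition uses them to eliminate $H$ and $L$.

\begin{proposition}\label{sub}
Let $\ell$ be a level mapping on $M$, and let $Q$ be a positive basic program.
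\begin{enumerate}
\item[(a)] For every c-atom $A$ and $n\ge0$, we have $L(A,M)\le n$ iff
$M_n\models_M A$.
\item[(b)] $\ell$ is a witness for $Q$ iff $b\in T_Q(M_{\ell(b)-1},M)$ for
every $b\in M$.
\end{enumerate}
\end{proposition}
In words, $\ell$ is a witness when the operator derives each atom, in one step,
from the atoms below it. The sublevel sets of a witness may lag behind the
iterates, but they cannot overtake them.

\begin{example}{\rm
Take the non-monotone c-atom $A=(\{a,b\},\{\emptyset,\{a\},\{a,b\}\})$, the
program $\{a\leftarrow,\ \ b\leftarrow A\}$, and its model $M=\{a,b\}$. Let
$\ell(a)=2$ and $\ell(b)=3$. Then
\[
\begin{array}{c|cccc}
n   & 0 & 1 & 2 & 3\\ \hline
M_n & \emptyset & \emptyset & \{a\} & \{a,b\}\\
I_n & \emptyset & \{a\} & \{a,b\} & \{a,b\}
\end{array}
\]
We have $\emptyset\not\models_M A$, since $\{b\}$ is not a solution, while
$\{a\}\models_M A$. Hence $L(A,M)=2<\ell(b)$, and $\ell$ is a witness.
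\qed}
\end{example}

Comparing the two rows of this table in general yields the theorem. It
comprises Propositions~5 and~6 of \citet{SPT07}. Their Proposition~6 refers to
the strongly well-supported models of $\mathcal{C}(P)$ and their abstract to
those of $P$; we include both forms.

\begin{theorem}[Son, Pontelli, and Tu]\label{thm}
Let $P$ be a basic program and $M$ a set of atoms.
\begin{enumerate}
\item[(1)] $M$ is an answer set by reduct of $P$ iff it is a weakly
well-supported model of $P$.
\item[(2)] $M$ is an answer set by complement of $P$ iff it is a strongly
well-supported model of $P$, iff it is a strongly well-supported model of
$\mathcal{C}(P)$.
\end{enumerate}
\end{theorem}

When rule heads are arbitrary c-atoms, \citet[Section~5]{SPT07} define each of
these notions for a model $M$ of $P$ by applying it to a basic program
$\mathit{inst}(P,M)$. Theorem~\ref{thm}, applied to that program, therefore
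covers this case as well.

\subsection{Properties of Answer Sets}

The proof also identifies the best possible level mapping.

\begin{corollary}\label{least}
Let $M$ be an answer set of a positive basic program. Then
$b\mapsto\min\{n\mid b\in I_n\}$ is its pointwise least witness.
\end{corollary}

The next two statements are Proposition~2 and Proposition~4(1) of
\citet{SPT07}; the second contains their Corollary~2. Neither needs a further
induction.

\begin{corollary}\label{naf}
For a basic program, answer sets by complement are answer sets by reduct. The
converse holds if the program is naf-monotone.
\end{corollary}

\begin{corollary}\label{min}
Answer sets by complement of a basic program are minimal among its models.
\end{corollary}

\section{Infinite Domains and Ordinal Levels}\label{inf}

\citet{SPT07} denote the limit $\bigcup_n I_n$ by $T_Q^\infty(\emptyset,M)$ and
call it a fixpoint. When a c-atom has an infinite domain, it need not be one.

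\begin{example}\label{ex-inf}{\rm
Let $D=\{p_1,p_2,\dots\}$ and $M=D\cup\{q\}$, and let $Q$ consist of
\[
p_1\leftarrow\qquad\qquad p_{i+1}\leftarrow p_i\quad(i\ge1)\qquad\qquad
q\leftarrow(D,\{D\}).
\]
Here $I_n=\{p_1,\dots,p_n\}$, so the limit is $D$, while $T_Q(D,M)=M$. A
witness would need $\ell(p_i)\ge i$ for all $i$, which leaves $L((D,\{D\}),M)$
undefined. Thus $M$ is neither an answer set nor well-supported, although it is
the least fixpoint of $T_Q(\cdot,M)$ on the subsets of $M$.
\qed}
\end{example}

Theorem~\ref{thm} concerns the limit, as does the original proof, and we never
use that the limit is a fixpoint. A reader who prefers to define answer sets by
the least fixpoint needs more levels. Define \emph{ordinal witnesses}, weak and
strong, by letting $\ell$ take successor ordinals as values and replacing
$\max$ by $\sup$ in $H$.

\begin{proposition}\label{ord}
Let $M$ be a model of a basic program $P$, and let $Q$ be $P^M$ (resp.\
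$\mathcal{C}(P)$). Then $M$ is the least fixpoint of $T_Q(\cdot,M)$ on the
subsets of $M$ iff $M$ has a weak (resp.\ strong) ordinal witness for $P$.
\end{proposition}
In Example~\ref{ex-inf}, one may take $\ell(p_i)=i$ and $\ell(q)=\omega+1$.

\section{Related Work and Discussion}\label{discuss}

\subsection{Related Work}

The closest work is the proof of \citet{SPT07}, and we know of no other proof
of Theorem~\ref{thm} for their definitions. We keep several of its ingredients:
the passage to a positive program, the persistence of conditional satisfaction
and the resulting monotonicity of the operator (their Lemma~1 and
Proposition~1), and the use of $S\cap A_d$ as a solution. Everything that we
need of these is proved in the appendix. Proposition~\ref{sub}(a) combines, in
a form that does not mention iterates, the two estimates on $L$ made in their
proof. Ranking atoms by the stage at which they first appear is the classical
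device behind the theorem of \citet{Fages94}, and they use it too. Comparing a
ranking with the stages of a monotone operator is standard in the theory of
inductive definitions \citep[see, e.g.,][]{Aczel77}.

Evaluating a rule body on the atoms ranked below its head is also a known
idea. \citet{Shen11} defines weakly and strongly well-supported models for
description logic programs and characterizes two answer set semantics by them.
\citet{SE25} define well-supportedness, for rules whose bodies are formulas,
through entailment from lower atoms and the negations of false atoms.
\citet{Janhunen23} evaluates monotone aggregates on atoms of smaller rank, and
discusses the constraints that force ranks to equal the stages appearing in
Corollary~\ref{least}. Proposition~\ref{sub}(b) shows that the min--max
definition for arbitrary c-atoms is a condition of this kind.

There are other descriptions of answer sets with constraints. \citet{LPST10}
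use sequences of interpretations, called computations, to which our sublevel
sets are akin. \citet{LY11} derive loop formulas from level mappings for weight
constraint and aggregate programs. For finite programs with finite domains,
\citet{SYY09} recover the answer sets by complement from a generalized
Gelfond--Lifschitz transformation with auxiliary atoms. We need none of these
constructions.

\subsection{Discussion}

The original proof of part~(1) runs through Lemma~1, Proposition~1,
Corollary~1, Lemma~3, and Proposition~5 of \citet{SPT07}. It also cites their
Corollary~2, and part~(2) is referred to their Propositions~2 and~5, but the
appeals to Corollary~2 and Proposition~2 are easily avoided. The real savings
are the following.
\begin{itemize}
\item The original argument handles solutions and the functions $H$ and $L$ in
both directions of the theorem. Here they are unpacked once, in
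Proposition~\ref{sub}(a), which involves neither a program nor an iteration.
\item The original argument first shows that the iterates form an increasing
chain inside $M$, and then uses this in a second induction that ranges over
rules, c-atoms, and solutions. Here there is one induction, which applies the
operator to $M_n\subseteq I_n\subseteq M$. That the iterates increase is never
needed.
\item The original argument treats facts separately in both directions. Here no
such case distinction arises.
\end{itemize}
Some use of the well-ordering of the levels must remain in any proof. If
positive rationals were allowed as levels, $\ell(p_i)=1/i$ would be a witness
on the model $\{p_1,p_2,\dots\}$ of $\{p_i\leftarrow p_{i+1}\mid i\ge1\}$,
although all iterates are empty.

\section{Conclusions and Future Work}\label{conc}

The level of a c-atom is the index of the first sublevel set that conditionally
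satisfies it. For basic programs, this fact reduces the equivalence of answer
sets and well-supported models to a comparison of two sequences of sets, under
either treatment of naf-atoms. We have not considered disjunctive heads.
Whether sublevel sets simplify the level mapping characterizations in that
setting is left for future work.

\section*{Appendix A}

We begin with a remark on the definition of conditional satisfaction:
\begin{equation}\label{up}
\text{if } S\subseteq S'\subseteq M \text{ and } S\models_M A,
\text{ then } S'\models_M A \text{ and } M\models A. \tag{$*$}
\end{equation}
Indeed, the sets between $S'\cap A_d$ and $M\cap A_d$, both ends included, lie
between $S\cap A_d$ and $M\cap A_d$, and so belong to $A_c$.

\subsection*{Proof of the Equivalence Theorem}

\noindent{\bf Proposition~\ref{sub}.}
For a level mapping $\ell$ on $M$ and a positive basic program $Q$:
(a)~$L(A,M)\le n$ iff $M_n\models_M A$;
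(b)~$\ell$ is a witness for $Q$ iff $b\in T_Q(M_{\ell(b)-1},M)$ for every
$b\in M$.

\smallskip\noindent{\bf Proof.}
(a) By definition, $L(A,M)\le n$ says that $X\models_M A$ for some $X\in A_c$
with $X\subseteq M_n$. If there is such an $X$, then $M_n\models_M A$ by
\eqref{up}. If $M_n\models_M A$, then $X=M_n\cap A_d$ is such a set, because it
belongs to $A_c$ and agrees with $M_n$ on $A_d$.

(b) By (a), the requirement $L(A,M)<\ell(b)$ says that
$M_{\ell(b)-1}\models_M A$. When this holds for all $A$ in the body of a rule,
that body is automatically true in $M$, by \eqref{up}.
\qed

\bigskip\noindent{\bf Theorem~\ref{thm}.}
For a basic program $P$: (1)~the answer sets by reduct are the weakly
well-supported models of $P$; (2)~the answer sets by complement are the
strongly well-supported models of $P$, and also those of $\mathcal{C}(P)$.

\smallskip\noindent{\bf Proof.}
Fix $M$, and let $Q$ be $P^M$ for (1) and $\mathcal{C}(P)$ for (2). The
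definitions of model and witness involve only the rules whose bodies are true
in $M$. In $Q$, these rules are obtained from the corresponding rules of $P$ by
deleting (resp.\ complementing) the naf-atoms. So $M$ is a model of $P$ iff it
is a model of $Q$, and the weak (resp.\ strong) witnesses for $P$ are the
witnesses for $Q$. It thus suffices to show that a model $M$ of $Q$ equals
$\bigcup_n I_n$ iff it has a witness for $Q$.

Write $T(S)=T_Q(S,M)$. By \eqref{up}, $T$ is monotone on the subsets of $M$.
Since $M$ is a model, $T(M)\subseteq M$.

``$\Rightarrow$'': If $M=\bigcup_n I_n$, put
$\ell(b)=\min\{n\mid b\in I_n\}$, which is positive as $I_0=\emptyset$. Then
$I_n\subseteq M_n$ for all $n$, so each $b\in M$ satisfies
\[
b\in I_{\ell(b)}=T(I_{\ell(b)-1})\subseteq T(M_{\ell(b)-1}).
\]
By Proposition~\ref{sub}(b), $\ell$ is a witness.

``$\Leftarrow$'': If $\ell$ is a witness, Proposition~\ref{sub}(b) and
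monotonicity give $M_{n+1}\subseteq T(M_n)$. Hence the inclusions
$M_n\subseteq I_n\subseteq M$, which hold for $n=0$, pass from $n$ to $n+1$:
\[
M_{n+1}\subseteq T(M_n)\subseteq T(I_n)=I_{n+1}\subseteq T(M)\subseteq M.
\]
Taking unions over $n$ gives $M=\bigcup_n I_n$.
\qed

\subsection*{Proofs of the Remaining Results}

We keep the notation of the preceding proof.

\medskip\noindent{\bf Proof of Corollary~\ref{least}.}
The mapping is a witness by ``$\Rightarrow$''. For any witness $\ell$ and
$b\in M$, ``$\Leftarrow$'' shows that $b\in M_{\ell(b)}\subseteq I_{\ell(b)}$.
\qed

\medskip\noindent{\bf Proof of Corollary~\ref{naf}.}
By Theorem~\ref{thm}, it suffices to compare witnesses. A strong witness is
always a weak one. If $A$ is monotone and $M\models\naf A$, no subset of
$M\cap A_d$ belongs to $A_c$. Then $\emptyset\models_M\bar A$, and so
$L(\bar A,M)=0$. For a naf-monotone program, every weak witness is therefore
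strong.
\qed

\medskip\noindent{\bf Proof of Corollary~\ref{min}.}
Let $M$ be an answer set by complement of $P$, and let $\ell$ be a witness for
$Q=\mathcal{C}(P)$. Given $J\subsetneq M$, pick $b\in M\setminus J$ of least
level. Then $M_{\ell(b)-1}\subseteq J$, so $b\in T(J)$ by
Proposition~\ref{sub}(b) and monotonicity. Thus $J$ satisfies the body of a
rule of $Q$ whose head $b$ is not in $J$. So $J$ is not a model of $Q$, and $P$
and $Q$ have the same models.
\qed

\medskip\noindent{\bf Proof of Proposition~\ref{ord}.}
Continue the iterates by $I_{\alpha+1}=T(I_\alpha)$ and, at limit ordinals,
$I_\lambda=\bigcup_{\alpha<\lambda}I_\alpha$. We use the standard fact that,
for a monotone map of a power set into itself, the union of all these iterates
is the least fixpoint \citep[Section~5]{Lloyd87}.

Now let $n$ range over ordinals in the proofs of Proposition~\ref{sub} and
Theorem~\ref{thm}. It is still true that $H(X)\le n$ iff $X\subseteq M_n$, and
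$\ell(b)-1$ exists because levels are successors. So Proposition~\ref{sub} and
the passage from $P$ to $Q$ are unchanged. In ``$\Rightarrow$'', the least $n$
with $b\in I_n$ is a successor, since no atom first appears at $0$ or at a
limit. In ``$\Leftarrow$'', the induction needs a limit step. No level equals a
limit $\lambda$, so $M_\lambda=\bigcup_{\alpha<\lambda}M_\alpha$, and
$M_\lambda\subseteq I_\lambda\subseteq M$ follows by taking unions.
\qed

\end{document}
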